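# Pareto Surfaces of Tensor Gradient Flow: Odd Orders, Partial Symmetries and a Drift Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarotsky, Golikov and Gusev classify the scaling regimes of gradient flow (GF) for CP decompositions of the identity tensor by the Pareto-optimal terms in the Taylor coefficients of the expected loss. They find these terms for asymmetric models and for symmetric models of even order, and leave symmetric models of odd order open. We find them for every order and every pattern of weight sharing between the modes. The two known cases give planar polygons, but in general the Pareto set is not planar. For symmetric models of odd order it has a new vertex, which corresponds to a collective drift of all components. We solve the dynamics at this vertex and on its boundaries with the large-initialization regimes, and prove that the actual GF converges to the solution. When the self-interaction of the components does not dominate the loss, we also prove that the limiting formal series sums to the true limit of the loss.

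## 1 Introduction

**Motivation.** The behavior of a large model under GF depends on the relative scaling of its width, dimension and initialization. Yarotsky, Golikov & Gusev (2026a), cited below as YGG, proposed to read the possible regimes from the Taylor coefficients of the expected loss. For CP decomposition these coefficients are polynomials in the three scaling parameters, and only their Pareto-optimal monomials can be leading.

The main theorem of YGG (their Theorem 4.1) lists these monomials for asymmetric models and for symmetric models of even order. It excludes symmetric models of odd order, including the cubic one. It also does not treat partially symmetric models such as $\sum_k a_k\otimes v_k\otimes v_k$, which is a two-layer network with quadratic activation and vector output. We know of no later classification in these cases; see Appendix A for related work.

**Our contribution.**

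1. In Section 4 we determine all Pareto-optimal terms, at every order in time, for every symmetry type. This settles the odd symmetric case. The theorem of YGG is a special case and is not used in the proof.
2. In Section 5 we derive the learning regimes. Odd symmetric models have a new characteristic rate and a new critical scaling. Unlike even symmetric models, they also have a weak-learning regime.
3. In Section 6 we solve the new drift regime and prove convergence of the actual flow, with a rate. We also find the formal limit on its small-initialization boundary.

The main tool for the first result is a reformulation of diagram contraction as the partition of a family of vectors over $\mathbb F_2$ into zero-sum blocks.

## 2 The setting: CP decomposition with arbitrary symmetry

A *symmetry type* is a list of positive integers $(\nu_1,\dots,\nu_c)$ with sum $\nu\ge2$. We call $m=1,\dots,c$ the *colors*. The model and the target are

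$$f=\sum_{k=1}^H\bigotimes_{m=1}^c\big(u_k^{(m)}\big)^{\otimes\nu_m},\quad u_k^{(m)}\in\mathbb R^p,\qquad F_{i_1,\dots,i_\nu}=\delta_{i_1=\dots=i_\nu}.$$

The type $(\nu)$ is the symmetric scenario SYM, and $(1,\dots,1)$ is the asymmetric scenario ASYM. The loss $L=\frac12\|f-F\|_F^2$ equals $\frac12D-R+\frac p2$, where

$$D=\sum_{k,k'}\prod_m\big(u_k^{(m)}\cdot u_{k'}^{(m)}\big)^{\nu_m},\qquad R=\sum_{k,i}\prod_m\big(u_{k,i}^{(m)}\big)^{\nu_m}.$$

The weights start from independent $\mathcal N(0,\sigma^2)$ values and follow $\dot{\mathbf u}=-T^{-1}\nabla L$.

Let $\omega=(\nu_m\bmod2)_m\in\mathbb F_2^c$, and let $|\omega|$ be the number of odd $\nu_m$. If $|\omega|\ge1$, we number the colors so that $\nu_1$ is odd. Our results involve three integers:

$$\mu=\frac{\nu-|\omega|}2,\qquad
\kappa=\begin{cases}\nu/2,&|\omega|=0,\\ \mu+|\omega|-1,&|\omega|\ge1,\end{cases}\qquad
\chi=\begin{cases}(\nu_1-1)/2,&|\omega|=1,\\0,&|\omega|\ne1.\end{cases}$$

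We always have $\kappa\ge1$ and $\chi\le\kappa$. Equality $\chi=\kappa$ holds only in SYM with odd $\nu$, where $\mu=\kappa=\chi=(\nu-1)/2$.

## 3 Loss expansion and diagrams

**The coefficients.** Following YGG, put

$$Y_s=T^s\,\mathbb E\Big[\frac{d^sL}{dt^s}(0)\Big].$$

We drop the constant $p/2$ from $Y_0$.

**Diagrams and moves.** A *diagram* is a bipartite multigraph with $H$-nodes, $p$-nodes and colored edges. An edge $(k,i)$ of color $m$ stands for $u^{(m)}_{k,i}$. The value of the diagram is the product of its edges, summed over all indices.

The *full list* of colors contains $\nu_m$ copies of each $m$. Removing one copy of $m$ gives the *complementary list* of $m$. We describe the merging operation of YGG by two moves on an edge $(k,i)$ of color $m$.

- An **R-move** replaces the edge by $\nu-1$ parallel edges carrying the complementary colors.
- A **D-move** creates an $H$-node $k'$ and replaces the edge by an edge $(k',i)$ of color $m$. For each entry of the complementary list, it also creates a $p$-node joined to both $k$ and $k'$ by edges of that color.

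A *seed* consists of one $H$-node and one $p$-node joined by two edges of the same color. The diagrams contributing to $Y_s$ are exactly those obtained from a seed by $s+1$ moves (Appendix B). After $s_D$ D-moves and $s_R=s+1-s_D$ R-moves, a diagram has $s_D+1$ $H$-nodes and $1+(\nu-1)s_D$ $p$-nodes, and its number of edges is

$$2l=2+2(\nu-1)s_D+(\nu-2)s_R=\nu(s_D+1)+(\nu-2)s.\tag{1}$$

By Wick's formula, $Y_s$ is a linear combination of monomials $p^qH^n\sigma^{2l}$.

## 4 The large-size scaling limit

A monomial $p^qH^n\sigma^{2l}$ of $Y_s$ is *Pareto-optimal* if no other monomial $p^{q'}H^{n'}\sigma^{2l}$ of $Y_s$ has $q'\ge q$ and $n'\ge n$.

Call a pair $(n,s_D)$ *admissible* if $0\le s_D\le s+1$ and $1\le n\le s_D+1$. When $|\omega|\ge1$, we also require that $s_R$ be even and that $(n,s_D)\ne(s+2,s+1)$.

**Theorem 4.1 (Appendix C).** *For every symmetry type and every $s\ge0$, the Pareto-optimal terms of $Y_s$ are, up to nonzero coefficients,*

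$$p^{Q}H^n\sigma^{\nu(s_D+1)+(\nu-2)s},\qquad Q=1+(\nu-1)s_D-\kappa(n-1)+J,\tag{2}$$

*where*

$$J=\begin{cases}0,&|\omega|=0\ \text{ or }\ n=1,\\[2pt] -\mu,&|\omega|\ge1,\ n\ge2,\ s_R=0,\\[2pt] \min\Big(\chi(n-1),\Big\lfloor\dfrac{s_R-2}4\Big\rfloor\Big),&|\omega|\ge1,\ n\ge2,\ s_R\ge2.\end{cases}$$

*Here $(n,s_D)$ runs over all admissible pairs, with one exception. In SYM with odd $\nu$, the pairs with $s_R\ge2$ and*

$$n<1+\min\Big(s_D,\Big\lfloor\frac{s_R-2}{2\nu-2}\Big\rfloor\Big)\tag{3}$$

*are dominated and must be omitted.*

In ASYM and in even SYM we have $J=0$, with $\kappa=\nu-1$ and $\kappa=\nu/2$ respectively. This recovers the theorem of YGG. In the open case, SYM with $\nu=2\mu+1$, the formula becomes

$$Q=1+2\mu s_D-\begin{cases}0,&n=1,\\ \mu n,&n\ge2,\ s_R=0,\\ \max\big(0,\ \mu(n-1)-\lfloor(s_R-2)/4\rfloor\big),&n\ge2,\ s_R\ge2.\end{cases}$$

Two effects are new. First, target-free terms with $n\ge2$ lose a factor $p^\mu$. Second, interactions with the target can increase the power of $p$: after the first two, every four of them release one more summation index, until all indices are free.

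For example, in SYM with $\nu=3$, computing $Y_1=-\mathbb E|\nabla L|^2$ directly gives

$$Y_1=-9Hp(p+2)(p+4)\big[(p+6)(p+8)+3(H-1)\big]\sigma^{10}-27Hp\sigma^4.$$

Its Pareto-optimal terms are $p^5H\sigma^{10}$, $p^3H^2\sigma^{10}$ and $pH\sigma^4$, as the theorem states.

## 5 Pareto surfaces and learning regimes

If $|\omega|=0$ or $\mu=0$, then $J=0$ and the Pareto triples $(q,n,2l)$ lie in a plane. For every other type they do not, once $s\ge2$. Indeed, the triples with $s_R=0$ and $n=1,2,3$ are not collinear, so they span a plane $l=\text{const}$. The triples with $s_R=2$ lie outside this plane.

The growth of the coefficients is nevertheless governed by just four rates:

$$\rho_A=p^{\nu-1}\sigma^{2\nu-2},\quad \rho_B=Hp^{\nu-1-\kappa}\sigma^{2\nu-2},\quad \rho_E=\sigma^{\nu-2},\quad \rho_M=\big(p^\chi\rho_B\,\rho_E^{4\chi}\big)^{\frac1{4\chi+1}}.$$

The letters A, B, E match the vertices of the triangle in YGG. The rate $\rho_M$ is new when $\chi>0$.

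**Corollary 5.1 (Appendix D).** *Fix $p,H\ge1$ and $\sigma>0$. Let $\rho=\max(\rho_A,\rho_B,\rho_E,\rho_M)$, and let $\mathcal M_s$ be the largest value of a monomial $p^qH^n\sigma^{2l}$ present in $Y_s$. Then $\mathcal M_s\le pH\sigma^2\rho^{s+1}$ and $\lim_{s\to\infty}\mathcal M_s^{1/s}=\rho$.*

The natural inverse learning rate is therefore $T\asymp\rho$. We label a regime by its maximal rates.

Consider odd SYM under the scaling $H\asymp p^h$, $p^{\nu-1}\sigma^\nu\asymp p^\xi$, with $h>0$. Then

$$\rho_A/\rho_E\asymp p^{\xi},\qquad \rho_B/\rho_E\asymp p^{\xi+h-\mu},\qquad \rho_M/\rho_E\asymp p^{(\xi+h)/(4\mu+1)}.$$

Comparing the exponents gives the complete list of regimes.

| Maximal rates | Scaling condition | Interpretation |
|---|---|---|
| A | $h<\mu,\ \xi>h/(4\mu)$ | Free, underparameterized |
| A–B | $h=\mu,\ \xi>1/4$ | Free, balanced |
| B | $h>\mu,\ \xi>\mu+1/4-h$ | Free or weak learning |
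| A–M | $h<\mu,\ \xi=h/(4\mu)$ | Drift with shrinking components |
| A–B–M | $h=\mu,\ \xi=1/4$ | Critical scaling |
| B–M | $h>\mu,\ \xi=\mu+1/4-h$ | Drift affected by the initial overlaps |
| M | $-h<\xi<\min\big(h/(4\mu),\ \mu+1/4-h\big)$ | Pure drift |
| M–E | $\xi=-h$ | Mean-field |
| E | $\xi<-h$ | Small initialization |

The regime M occupies an open interval of initialization exponents for every $h>0$, including $H=p$. The critical scaling is $H\asymp p^{(\nu-1)/2}$, $\sigma^\nu\asymp p^{5/4-\nu}$. In both scenarios of YGG the critical initialization is instead $\sigma^\nu\asymp p^{1-\nu}$.

YGG speak of *weak learning* when the leading terms involve the target but have bounded $s_R$. They show that it occurs in ASYM and not in even SYM. It does occur in odd SYM.

**Corollary 5.2 (Appendix D).** *In odd SYM, suppose that $\xi<0$, $h+\xi>\mu+\frac14$ and $h+2\xi<2\mu$. Then for every $s\ge1$, the only leading term of $Y_s$ is the one with $s_R=2$ and $n=s$.*

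These conditions hold, for instance, at $\xi=-1$, $h=\mu+2$.

## 6 SYM, odd $\nu$: explicit solutions [E]

**The drift regime.** Define

$$\epsilon=\frac{\rho_E}{\rho_M}=(Hp^{\nu-1}\sigma^\nu)^{-\frac1{2\nu-1}},\qquad \alpha=\frac{\rho_A}{\rho_M}=\frac1{H\epsilon^{2\nu-2}},\qquad \beta=\Big(\frac{\rho_B}{\rho_M}\Big)^{\frac1{\nu-1}}=\frac1{\sqrt p\,\epsilon^2},$$

and the loss scale $\mathcal E=pH\sigma^\nu\epsilon$. We let $p,H\to\infty$ and assume that

$$\alpha,\beta=O(1),\qquad \epsilon\le(pH)^{-\delta_0}\ \text{ for a fixed }\delta_0>0.\tag{4}$$

This covers all power-law scalings in the rows M, A–M, B–M and A–B–M.

Let $Z\sim\mathcal N(0,1)$ and put

$$\gamma=\mathbb EZ^{\nu-1}=(\nu-2)!!,\qquad V=\operatorname{Var}Z^{\nu-1},\qquad P_a=\mathbb E(x^2+\beta y^2Z)^a.$$

Here $x,y,z$ are the functions of $t$ that solve

$$\dot y=-\alpha y^{2\nu-1},\qquad \dot z=y^{\nu-1}-\alpha y^{2\nu-2}z,\qquad \dot x=\gamma y^{\nu-1}-\alpha y^{2\nu-2}x-xP_{\nu-1},\tag{5}$$

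with $y(0)=1$ and $x(0)=z(0)=0$. Since $P_{\nu-1}\ge0$, the solution satisfies $0<y\le1$, $0\le z\le t$ and $0\le x\le\gamma t$. It therefore exists for all $t\ge0$.

Write $g_k=u_k(0)/\sigma$, and let $\mathbf 1$ be the all-ones vector. Powers and products of vectors are taken entrywise. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|=p^{-1/2}|\cdot|$. The symbol $\tilde O$ hides constants and powers of $\log(1/\epsilon)$.

**Theorem 6.1.** *Consider SYM with odd $\nu\ge3$ and $T=\nu\rho_M$. Assume (4) and fix $t_*>0$.*

*1. With probability tending to one, uniformly in $k$ and $t\in[0,t_*]$,*

$$\Big\|\frac{u_k(t)}\sigma-yg_k-\epsilon\big[x\mathbf 1+z(g_k^{\nu-1}-\gamma\mathbf 1)\big]\Big\|=\tilde O(\epsilon^2),\qquad \frac{|u_k(t)|^2}{p\sigma^2}=y^2+\tilde O(\epsilon^2),$$

$$L(t)=\frac p2+\frac12\sum_k|u_k(t)|^{2\nu}+\mathcal E\Big[\frac12P_\nu-\nu y^{\nu-1}(\gamma x+Vz)+\tilde O(\epsilon)\Big].$$

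*2. Suppose also that $\beta\to\beta_0$ and $p^{\nu-1}\sigma^\nu\to\lambda\in[0,\infty)$. Let $\dot X=\gamma-X\,\mathbb E(X^2+\beta_0Z)^{\nu-1}$ with $X(0)=0$, and set*

$$\Psi(t)=\tfrac12\mathbb E(X^2+\beta_0Z)^\nu-\nu\gamma X-\nu(V+\lambda^2)t.$$

*Then*

$$\sup_{0\le t\le t_*}\Big|\frac{L(t)-L(0)}{\mathcal E}-\Psi(t)\Big|\xrightarrow{\ \mathbb P\ }0,\qquad \frac{Y_s}{\mathcal ET^s}\to\Psi^{(s)}(0)\quad\text{for every }s\ge1.$$

The function $\Psi$ is real analytic on $[0,\infty)$. So in part 2 the limiting formal series has a positive radius of convergence, and its analytic continuation is the true limit of the rescaled loss increment. For $\nu=3$ the solution is

$$\dot X=1-\beta_0^2X-X^5,\qquad \Psi=\tfrac12X^6+\tfrac32\beta_0^2X^2-3X-3(2+\lambda^2)t.$$

The mechanism is as follows. For odd $\nu$, the force $\nu u_{k,i}^{\nu-1}$ exerted by the target has a positive mean, so all components drift along $\mathbf 1$. The drift is small compared with each component. Because it is shared, it still changes the overlaps $u_k\cdot u_{k'}$ by at least their initial order of magnitude. The resulting repulsion opposes the drift nonlinearly.

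**The mean-field boundary.** In the rows M–E and E we have a coefficientwise result.

**Proposition 6.2.** *In odd SYM, let $p,H\to\infty$, $Hp^{\nu-1}\sigma^\nu\to\theta\in[0,\infty)$ and $T=\nu\rho_E$. The formal series of $(\mathbb EL(t)-p/2)/(pH\sigma^\nu)$ converges coefficientwise to $\frac\theta2m_1^{2\nu}-m_\nu$. Here $m_0=1$, and the formal series $m_a(t)$, $a\ge1$, are defined by*

$$\dot m_a=a\big(m_{a+\nu-2}-\theta m_1^{2\nu-1}m_{a-1}\big),\qquad m_a(0)=\mathbb EZ^a.$$

These are the formal moment equations of the scalar dynamics $\dot v=v^{\nu-1}-\theta(\mathbb Ev)^{2\nu-1}$.

## 7 Discussion

**The role of parity.** The shape of the Pareto set is controlled by the odd multiplicities $\nu_m$. With none, it is the triangle of even SYM. With two or more, it resembles the ASYM polygon, except that the target-free terms with $n\ge2$ are lowered by $\mu$. The drift vertex appears exactly when there is a single odd multiplicity and it is at least three.

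**Scope of the results.** Theorem 4.1 completes the classification for the identity target. Theorem 6.1 concerns the first nontrivial time scale and does not describe the later recovery of the target. Proposition 6.2 is a statement about formal series only, and we do not claim that the flow converges there.

## References

- Ben Arous, G., Gheissari, R., Jagannath, A. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*, 2022.
- Davidson, K. R., Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
- Dyer, E., Gur-Ari, G. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- Ge, R., Ren, Y., Wang, X., Zhou, M. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.
- Gurau, R. Universality for random tensors. arXiv:1111.0519, 2011.
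- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Martin, S., Biroli, G., Bach, F. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
- Saad, D., Solla, S. A. On-line learning in soft committee machines. *Physical Review E* 52, 1995.
- Yarotsky, D., Golikov, E., Gusev, Y. Gradient flow through diagram expansions: learning regimes and explicit solutions. *ICML*; arXiv:2602.04548, 2026a.
- Yarotsky, D., Golikov, E., Gusev, Y. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026b.

## A Literature survey

**Diagram expansions.** The diagram calculus, the notion of Pareto-optimal terms and their interpretation as regimes are due to YGG. Our realizability proof adapts their ring diagram and their transformations that retain or increase $n$. Their optimality proof removes mergers one at a time. We keep that induction and replace its case analysis by a cost function on zero-sum partitions. The estimate for closing moves and the count of mixed nodes in Appendix C.2 give the new corrections $J$.

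Diagrammatic power counting for wide networks appears in Dyer & Gur-Ari (2020). Maximizing the number of free indices over Wick pairings is also a standard problem for random tensors (Gurau, 2011).

**Tensor gradient flow.** Ge et al. (2021) prove deflation for a modified flow with orthogonally decomposable targets. Yarotsky, Golikov & Gusev (2026b) describe the complete ASYM trajectory for diagonal targets as $\sigma\to0$ at fixed size, and then let the size grow. Theorem 6.1 instead concerns symmetric models in a joint limit, where the components interact from the start.

**Low-dimensional limits.** Closing the dynamics on a few summary statistics is a classical method (Saad & Solla, 1995; Ben Arous et al., 2022). Martin et al. (2026) study quadratic networks whose width grows with the dimension.

## B Diagram calculus

The GF equation is

$$\frac T{\nu_m}\dot u^{(m)}_{k,i}=\prod_{m'}\big(u^{(m')}_{k,i}\big)^{\nu_{m'}-\delta_{mm'}}-\sum_{k'}u^{(m)}_{k',i}\prod_{m'}\big(u^{(m')}_k\cdot u^{(m')}_{k'}\big)^{\nu_{m'}-\delta_{mm'}}.$$

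By the Leibniz rule, $T\frac d{dt}$ acts on a diagram as a sum over its edges. Each edge of color $m$ contributes $\nu_m$ times the result of the R-move minus $\nu_m$ times the result of the D-move.

The diagrams $D$ and $R$ are themselves obtained from a seed by one D-move and one R-move, respectively. Hence the diagrams of $Y_s$ are exactly those produced by $s+1$ moves, and each has a coefficient of sign $(-1)^{s_D+1}$. By (1), for fixed $s$ the power of $\sigma$ determines $s_D$. So contributions to the same monomial never cancel.

A *contraction* of a diagram is a partition of its $H$-nodes into $n$ classes together with a partition of its $p$-nodes into $q$ classes. It is *even* if, for every color, each $H$-class and each $p$-class are joined by an even number of edges of that color.

**Lemma B.1.** *For fixed $s_D,s_R$, the Pareto-optimal exponents $(q,n)$ in $Y_s$ are the Pareto-maximal pairs $(q,n)$ among even contractions of diagrams with these move counts.*

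*Proof.* In Wick's formula, each pairing of edges of equal color contributes $p^qH^n\sigma^{2l}$. Here $q$ and $n$ count the classes obtained by identifying the endpoints of paired edges, and this contraction is even.

Conversely, in an even contraction we can pair edges that have the same color and the same endpoint classes. The contraction generated by this pairing refines the given one, so its $q$ and $n$ are at least as large. The two sets of pairs thus have the same maximal elements, and there are no cancellations. ∎

Define the *defect* of a contraction by

$$\Delta=1+(\nu-1)s_D-q=\sum_{p\text{-classes }I}(|I|-1).$$

## C Proof of Theorem 4.1

We show that even contractions with given $(n,s_D)$ exist exactly for admissible pairs, and that their smallest defect is

$$\Delta_{\min}=\kappa(n-1)-J.\tag{6}$$

This implies the theorem by Lemma B.1. Indeed, at fixed $s_D$ and $s_R$, the right side of (6) is strictly increasing in $n$ unless $\chi=\kappa$ and $s_R\ge2$. In that case it equals $\max(0,\mu(n-1)-\lfloor(s_R-2)/4\rfloor)$. It then vanishes for $n\le1+\lfloor(s_R-2)/(4\mu)\rfloor$ and increases strictly afterwards, which gives the exception (3).

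### C.1 Realizability

**Padding.** The following operations keep a contraction even and change neither $n$ nor $\Delta$.

- Make a D-move, put $k'$ in the class of $k$, and leave the new $p$-nodes as singleton classes.
- Make two R-moves between the same two nodes. Each adds $\omega$ to the vector of color parities of the edges between these nodes, so the changes cancel. If $\omega=0$, a single R-move is also allowed.

Padding a seed handles $n=1$. From now on $n\ge2$, and we construct a smaller diagram that can be padded to the required move counts.

**The case $|\omega|=0$.** Given an even contraction, make a D-move on an edge $(k,i)$ of color $m$ and let $k'$ form a new class. Put one new $p$-node of color $m$ in the class of $i$. Divide the other $\nu-2$ new $p$-nodes into pairs of equal color.

The class of $i$ loses one edge to $k$, regains one, and gains two edges to $k'$, all of color $m$. So the contraction stays even, and the defect grows by $\nu/2=\kappa$. Repeating this $n-1$ times from a seed gives (6).

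**Chains for $|\omega|\ge1$.** Start with a seed of color 1 on nodes $k_0,i_0$. Make $d$ D-moves, each on the newest edge at $i_0$. This produces $H$-nodes $k_0,\dots,k_d$, with $i_0$ joined to $k_0$ and $k_d$ by edges of color 1.

Consecutive nodes $k_{j-1},k_j$ share $\nu-1$ new $p$-nodes. These consist of $\mu$ *pairs* of equal color and one *single* for each of the $|\omega|-1$ odd colors other than 1. Let each pair be a $p$-class. Such a class satisfies the evenness condition for any partition of the $H$-nodes.

**The case $s_R=0$, $2\le n\le s_D$.** Take $d=n$ and identify $k_0$ with $k_n$, leaving $n$ $H$-classes arranged in a cycle. Let $i_0$ be a singleton. For each odd color other than 1, put its $n$ singles in one class; this class has two edges to every $H$-class. The contraction is even, and

$$\Delta=\mu n+(|\omega|-1)(n-1)=\kappa(n-1)+\mu.$$

**The case $s_R\ge2$.** Take $d=n-1$ and leave all $H$-nodes separate. Make an R-move on each of the two edges at $i_0$. Modulo 2, the node $i_0$ now has one edge of each odd color other than 1 to each of $k_0$ and $k_d$, and no other edges. Thus $i_0$ and all the singles together form a class satisfying the evenness condition, and

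$$\Delta=(\mu+|\omega|-1)(n-1)=\kappa(n-1).$$

If $|\omega|=1$, then $\chi(n-1)$ of the pairs have color 1. An R-move on an edge of color 1 now replaces it by edges whose color multiplicities are all even. After R-moves on the four edges of such a pair, we may split the pair into two singletons, which lowers $\Delta$ by one. Doing this for $J$ pairs gives (6). We have used $2+4J\le s_R$ R-moves, and the remaining number is even.

### C.2 Optimality

Fix a sequence of diagrams $G_0,\dots,G_{s+1}$, where $G_0$ is a seed and each diagram comes from the previous one by a move. Fix an even contraction of $G_{s+1}$ with $n$ $H$-classes. Moves never delete nodes, so the partition of the $H$-nodes restricts to each $G_t$.

A D-move that creates $k'$ from an edge at $k$ is called

- *internal* if $k'$ is in the class of $k$;
- *opening* if $k'$ is the first node of its class to appear;
- *closing* otherwise.

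There are exactly $n-1$ opening moves. Let $b$ be the number of closing moves.

Let $[k]\in\mathbb F_2^n$ be the basis vector of the class of $k$, and let $\mathbf e_m\in\mathbb F_2^c$ be the basis vector of color $m$. The *charge* of a $p$-node $i$ is

$$\pi_i=\sum_{\text{edges }(k,i)\text{ at }i}[k]\otimes\mathbf e_{\text{color of the edge}}.$$

A contraction is even precisely when the charges in each $p$-class sum to zero. The moves on an edge $(k,i)$ of color $m$ act on charges as follows.

- An R-move adds $[k]\otimes\omega$ to $\pi_i$.
- A D-move, with $\tau=[k]+[k']$, adds $\tau\otimes\mathbf e_m$ to $\pi_i$. It also creates a charge $\tau\otimes\mathbf e_{m'}$ for each entry $m'$ of the complementary list. The resulting $\nu$ charges sum to the old $\pi_i$ plus $\tau\otimes\omega$.

**Lemma C.1.** *Let $|\omega|\ge1$. Then $s_R$ is even. If $s_R=0$ and $n\ge2$, then $b\ge1$, and hence $n\le s_D$.*

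*Proof.* The total charge is zero in $G_0$ and in $G_{s+1}$. Since $\omega\ne0$, the vectors $[k]$ of all R-moves and the vectors $\tau$ of all D-moves sum to zero. Adding up the coordinates shows that $s_R$ is even.

Suppose that $s_R=b=0$ and $n\ge2$. Then the coordinate of the last class to be opened is nonzero in exactly one $\tau$, which is a contradiction. Finally, $s_D\ge n-1+b$. ∎

This proves that only admissible pairs occur.

**The cost of a zero-sum family.** Let $\Pi$ be a finite family of vectors over $\mathbb F_2$ with sum zero. Define $\operatorname{cost}(\Pi)$ as $|\Pi|$ minus the largest number of blocks in a partition of $\Pi$ into nonempty zero-sum blocks. Call a partition attaining this number *optimal*.

**Lemma C.2.** *Let $S$ be a nonempty subfamily of $\Pi$.*

1. *If $S$ meets exactly $g$ blocks of an optimal partition, then replacing $S$ by the single vector $\sum S$ lowers the cost by at least $|S|-g\ge0$.*
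2. *If $\sum S=0$ and $S$ contains a nonzero vector, then deleting $S$ lowers the cost by at least one.*

*Proof.* For the first claim, unite the $g$ blocks and replace $S$ by its sum. The number of vectors falls by $|S|-1$, and the number of blocks falls by $g-1$.

For the second claim, unite the $g$ blocks meeting $S$ and delete $S$. If the united block stays nonempty, the cost falls by at least $|S|-(g-1)\ge1$. Otherwise $S$ was the union of these $g$ blocks, and the cost falls by at least $|S|-g$. A block containing a nonzero vector has at least two elements, so $|S|-g\ge1$. ∎

**Lemma C.3.** *For every symmetry type, $\Delta\ge(\kappa-\chi)(n-1)$. If $|\omega|\ge2$, then $\Delta\ge\kappa(n-1)+\mu b$.*

*Proof.* Project the charges to $\mathbb F_2^n\otimes(\mathbb F_2^c/\langle\omega\rangle)$, and let $\Pi_t$ be the family of projected charges of $G_t$. Each $\Pi_t$ has sum zero. We have $\operatorname{cost}(\Pi_0)=0$ and $\operatorname{cost}(\Pi_{s+1})\le\Delta$.

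An R-move does not change the family. A D-move replaces one vector by a subfamily $S$ of $\nu$ vectors with the same sum. By Lemma C.2(1), no move lowers the cost.

*Opening moves.* Just after such a move, $k'$ is the only node of its class in the diagram. Its neighbors are the $\nu$ nodes of $S$, each joined to it by one edge, and these edges carry the full list of colors.

Take an optimal partition of the new family, and suppose that $g$ of its blocks meet $S$. The $[k']$-component of each block sum vanishes. So these blocks divide the full list into $g$ nonempty sublists, each with parity vector $0$ or $\omega$.

- If $|\omega|=0$, each sublist has at least two entries. Thus $g\le\nu/2$.
- If $|\omega|\ge2$, each sublist again has at least two entries. The parity vectors sum to $\omega\ne0$, so some sublist has parity $\omega$ and at least $|\omega|$ entries. Thus $g\le1+\mu$.
- If $|\omega|=1$, a one-entry sublist must have color 1. Thus $g\le\nu_1+(\nu-\nu_1)/2$.

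In each case $\nu-g\ge\kappa-\chi$. By Lemma C.2(1), an opening move raises the cost by at least $\kappa-\chi$.

*Closing moves, $|\omega|\ge2$.* Here $\tau\ne0$ and no $\mathbf e_{m'}$ lies in $\langle\omega\rangle$. So all $\nu-1$ newly created vectors are nonzero.

These vectors contain $\mu$ disjoint nonempty zero-sum subfamilies. If $\nu_m$ is odd, take $\mu$ pairs of equal color. If $\nu_m$ is even, take $\mu-1$ such pairs, together with one subfamily consisting of the remaining vector of each odd color.

Delete these subfamilies one at a time, and then replace the rest of $S$ by its sum. This restores the family before the move. By Lemma C.2, the move raised the cost by at least $\mu$.

Summing over the moves proves both claims. ∎

Lemmas C.1 and C.3 give the lower bound in (6) whenever $|\omega|\ne1$. The remaining case needs one more estimate.

**Lemma C.4.** *If $|\omega|=1$ and $n\ge2$, then*

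$$\Delta\ge\mu(n-1)+\frac{1+(\nu-2)b}2-\frac{s_R}4.$$

*Proof.* Here $\nu=2\mu+1$. Every $p$-node is created with degree two, and D-moves preserve its degree. After $r$ R-moves at that node, its degree is $2+(\nu-2)r$.

Call a $p$-node *mixed* if its neighbors lie in at least two $H$-classes. R-moves and internal moves do not change the number of mixed nodes. Any other D-move creates $\nu-1$ mixed nodes, and among the old nodes only $i$ can change its status. A closing move therefore raises the count by at least $\nu-2$.

After an opening move, $i$ is mixed, since it has at least two edges and exactly one of them goes to the new class. An opening move thus raises the count by at least $\nu-1$. The first one raises it by $\nu$, because no node was mixed before. Hence the number $N$ of mixed nodes in $G_{s+1}$ satisfies

$$N\ge(\nu-1)(n-1)+1+(\nu-2)b.$$

Suppose a mixed node is a singleton $p$-class. It has an even number of edges to each $H$-class, so its degree is even and at least four. Since $\nu-2$ is odd, this forces $r\ge2$. There are consequently at most $s_R/2$ such nodes.

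Every other mixed node lies in a class $I$ with $|I|-1\ge|I|/2$. Therefore $\Delta\ge\frac12(N-s_R/2)$, which gives the claim. ∎

Now let $|\omega|=1$ and $n\ge2$, so that $\kappa=\mu$. If $s_R=0$, then $b\ge1$, and Lemma C.4 gives $\Delta\ge\kappa(n-1)+\mu$. If $s_R\ge2$, then Lemmas C.3 and C.4 and the integrality of $\Delta$ give

$$\Delta\ge\kappa(n-1)-\min\Big(\chi(n-1),\Big\lfloor\frac{s_R-2}4\Big\rfloor\Big).$$

For $n=1$ the required bound is just $\Delta\ge0$. This proves (6) and Theorem 4.1. ∎

## D Extreme regimes

By (1), the monomial (2) equals

$$pH\sigma^2\cdot\rho_A^{\,s_D+1-n}\,\rho_B^{\,n-1}\,\rho_E^{\,s_R}\,p^J.\tag{7}$$

For $p,H\ge1$, Theorem 4.1 shows that $\mathcal M_s$ is the maximum of (7) over all admissible pairs.

*Proof of Corollary 5.1.* If $J\le0$, then (7) is at most $pH\sigma^2\rho^{s+1}$. If $J>0$, rewrite it as

$$pH\sigma^2\cdot\rho_A^{\,s_D+1-n}\,\rho_B^{\,n-1-J/\chi}\,\rho_E^{\,s_R-4J}\,\rho_M^{\,(4\chi+1)J/\chi}.$$

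The four exponents are nonnegative and sum to $s+1$, so the same bound holds.

For the lower bound, we choose for each rate an admissible pair in which that rate has exponent $s-O(1)$ and the other exponents are bounded.

- For $\rho_A$, take $s_R=0$ and $n=1$.
- For $\rho_B$, take $s_R=2$ and $n=s$.
- For $\rho_E$, take $n=1$ and the value $s_D\in\{0,1\}$ that makes $s_R$ even.
- For $\rho_M$ with $\chi>0$, put $d=\lfloor(s-1)/(4\chi+1)\rfloor$. Take the value $s_D\in\{d-1,d\}$ that makes $s_R$ even, and $n=s_D+1$. Then $J=\chi s_D$.

If $\chi=0$, then $\rho_M=\rho_B$. ∎

*Proof of Corollary 5.2.* The hypotheses say that

$$\rho_A\ll\rho_E,\qquad p^{1/4}\rho_E\ll\rho_B,\qquad \rho_A\rho_B\ll p^\mu\rho_E^2.$$

Divide (7) by the claimed leading term $pH\sigma^2\rho_B^{s-1}\rho_E^2$. For $s_R\ge2$ the ratio is at most

$$(\rho_A/\rho_B)^{s_D+1-n}\,(p^{1/4}\rho_E/\rho_B)^{s_R-2}.$$

This tends to zero unless $s_R=2$ and $n=s$. For $s_R=0$ and large $p$, the ratio is at most $(\rho_A/\rho_E)^2$ when $n=1$, and at most $\rho_A\rho_B/(p^\mu\rho_E^2)$ when $n\ge2$. Both bounds tend to zero. ∎

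## E SYM, odd $\nu$: proofs of the explicit solutions

We use two standard facts.

- A polynomial $W$ of degree at most $D$ in independent standard Gaussian variables satisfies $\|W\|_{L^r}\le(r-1)^{D/2}\|W\|_{L^2}$ for $r\ge2$ (hypercontractivity; Janson, 1997, Chapter 5).
- An $H\times p$ standard Gaussian matrix has operator norm greater than $\sqrt p+\sqrt H+a$ with probability at most $e^{-a^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

### E.1 Proof of Theorem 6.1, part 1

We control the error in each component and the error in each pairwise overlap together.

**Rescaling.** Put $d=\nu-1$, $\Lambda=\log(1/\epsilon)$ and $\langle a,b\rangle=p^{-1}\sum_ia_ib_i$. The letters $j,k,l$ now index components. Constants may depend on $\nu$, $t_*$ and the constants in (4). By (4),

$$p^{-1/2}+H^{-1/2}=O(\epsilon^2),\qquad \log(pH)=O(\Lambda).$$

Set $v_k=u_k/\sigma$, $N_k=\langle v_k,v_k\rangle$, and $w_{kl}=\epsilon^{-2}\langle v_k,v_l\rangle$ for $k\ne l$. Since $\alpha\epsilon^{2d}=1/H$, the flow is exactly

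$$\dot v_k=\epsilon v_k^d-\alpha N_k^dv_k-\frac1H\sum_{j\ne k}w_{kj}^dv_j.\tag{8}$$

**The initial data.** Let $\gamma_a=\mathbb EZ^a$ and $Z_{kl}=\sqrt p\,\langle g_k,g_l\rangle$. With probability tending to one, the following hold for all $k\ne l$ and all integers $0\le a,b\le2\nu$:

$$\max_{k,i}|g_{k,i}|\le\Lambda,\qquad \|(g_{k,i})\|_{\rm op}\le2(\sqrt p+\sqrt H),\tag{9}$$

$$\langle g_k^a,g_l^b\rangle=\gamma_a\gamma_b+\tilde O(p^{-1/2}),\tag{10}$$

$$\frac1H\sum_{j\ne k,l}Z_{kj}^aZ_{jl}^b=\gamma_a\gamma_b+\tilde O(\epsilon^2).\tag{11}$$

Here (9) follows from Gaussian tails and the operator norm bound.

For the other two estimates, apply hypercontractivity with $r=\Lambda$ and Markov's inequality. For every fixed $K$ this gives

$$\mathbb P\big(|W|>e^K\Lambda^{D/2}\|W\|_{L^2}\big)\le\epsilon^K.$$

Large $K$ permits a union bound over all pairs $k,l$. The left side of (10) is an average of $p$ independent terms with mean $\gamma_a\gamma_b$ and bounded variance, so (10) follows.

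For (11), condition on $g_k,g_l$ satisfying (10). The pairs $(Z_{kj},Z_{jl})$ are then independent centered Gaussian vectors. Their covariance is the Gram matrix of $g_k,g_l$ under $\langle\cdot,\cdot\rangle$, which is $I+\tilde O(p^{-1/2})$. The conditional mean of the left side of (11) is thus $\gamma_a\gamma_b+\tilde O(p^{-1/2})+O(1/H)$. The same tail bound makes its fluctuation $\tilde O(H^{-1/2})$.

The rest of the argument is deterministic and uses only (9)–(11).

**The error.** Put $\phi_k=g_k^d-\gamma\mathbf 1$. Define $r_k$, $e_k$ and $\hat w_{kl}$ by

$$v_k=yg_k+\epsilon r_k,\qquad r_k=x\mathbf 1+z\phi_k+e_k,\qquad \hat w_{kl}=x^2+\beta y^2Z_{kl},$$

and let

$$\eta(t)=\max_k\|e_k\|+\max_{k\ne l}|w_{kl}-\hat w_{kl}|.$$

Then $\eta(0)=0$. We work on the largest initial subinterval of $[0,t_*]$ on which

$$\eta\le1,\qquad \max_{k,i}|v_{k,i}|\le\Lambda^2.\tag{12}$$

There, by (10) and (11),

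$$\|r_k\|\le C,\qquad |w_{kl}|\le C(1+|Z_{kl}|)=\tilde O(1),\qquad \frac1H\sum_{j\ne k}(1+|Z_{kj}|)^{2\nu}\le C.\tag{13}$$

Write $\mathrm{Err}$ for any quantity bounded in absolute value by $C\eta+\tilde O(\epsilon)$. It is important that the coefficient of $\eta$ contains no logarithm. We need four estimates.

*(a) Norms.* Expand

$$N_k=y^2\langle g_k,g_k\rangle+2\epsilon y\langle g_k,r_k\rangle+\epsilon^2\langle r_k,r_k\rangle.$$

Since $\gamma_1=\gamma_\nu=0$, estimate (10) and Cauchy–Schwarz give $\langle g_k,r_k\rangle=\mathrm{Err}$. Hence

$$N_k=y^2+\epsilon\,\mathrm{Err}.\tag{14}$$

*(b) The target force.* All entries of $v_k$ and $yg_k$ are $\tilde O(1)$, and $\|r_k\|\le C$. Entrywise Taylor expansion gives $\|v_k^d-y^dg_k^d\|=\tilde O(\epsilon)$. It also gives, for all $k,l$,

$$\langle v_k^d,v_l\rangle=y^\nu\langle g_k^d,g_l\rangle+\epsilon y^d\big(\langle g_k^d,r_l\rangle+d\langle g_k^{d-1}g_l,r_k\rangle\big)+\tilde O(\epsilon^2).$$

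The first term is $\tilde O(\epsilon^2)$ by (10). The norms $\|g_k^d\|$ and $\|g_k^{d-1}g_l\|$ are bounded, so $e_k$ and $e_l$ contribute $O(\eta)$ to the parenthesis. Evaluating the remaining terms by (10), we obtain

$$\frac{\langle v_k^d,v_l\rangle}\epsilon=\begin{cases}\gamma y^dx+\mathrm{Err},&k\ne l,\\ \nu y^d(\gamma x+Vz)+\mathrm{Err},&k=l.\end{cases}\tag{15}$$

*(c) Averages of overlaps.* For $a\in\{d,\nu\}$ and $k\ne l$,

$$\frac1H\sum_{j\ne k}w_{kj}^a=P_a+\mathrm{Err},\qquad \frac1H\sum_{j\ne k,l}w_{kj}^dw_{jl}=x^2P_d+\mathrm{Err}.\tag{16}$$

Indeed, replacing $w$ by $\hat w$ changes a summand of the first sum by at most $C\eta(1+|Z_{kj}|)^d$. It changes a summand of the second by at most $C\eta(1+|Z_{kj}|+|Z_{jl}|)^d$. By (13), these bounds have averages $O(\eta)$. The sums with $\hat w$ are evaluated by (11), since a single extra summand contributes only $\tilde O(1/H)$.

*(d) The interaction force.* We claim that

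$$\Big\|\frac1{\epsilon H}\sum_{j\ne k}w_{kj}^dv_j-xP_d\mathbf 1\Big\|=\mathrm{Err}.\tag{17}$$

Put $c_j=w_{kj}^d$ for $j\ne k$, and $c_k=0$. By (13), $H^{-1}\sum_j|c_j|^2\le C$. Substitute $v_j/\epsilon=yg_j/\epsilon+x\mathbf 1+z\phi_j+e_j$ and treat the four parts separately.

- By (9), $\|H^{-1}\sum_jc_jg_j\|\le C(p^{-1/2}+H^{-1/2})=O(\epsilon^2)$. The first part thus has norm $O(\epsilon)$.
- By (16), the second part is $(xP_d+\mathrm{Err})\mathbf 1$.
- By (10), $\|\phi_j\|\le C$ and $\langle\phi_j,\phi_{j'}\rangle=\tilde O(\epsilon^2)$ for $j\ne j'$. Hence $\|H^{-1}\sum_jc_j\phi_j\|^2\le C/H+\tilde O(\epsilon^2)$, and the third part has norm $\tilde O(\epsilon)$.
- The fourth part has norm at most $C\eta$.

This proves (17).

**Closing the estimates.** Equations (5) and (8) give

$$\dot e_k=(v_k^d-y^dg_k^d)-\alpha y^{2d}e_k-\frac\alpha\epsilon(N_k^d-y^{2d})v_k-\Big(\frac1{\epsilon H}\sum_{j\ne k}w_{kj}^dv_j-xP_d\mathbf 1\Big).$$

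By (a), (b) and (d), $\|\dot e_k\|=\mathrm{Err}$.

For $k\ne l$, equation (8) also gives

$$\frac{\langle\dot v_k,v_l\rangle}{\epsilon^2}=\frac{\langle v_k^d,v_l\rangle}\epsilon-\alpha N_k^dw_{kl}-\frac1H\sum_{j\ne k,l}w_{kj}^dw_{jl}-\frac{w_{kl}^dN_l}{H\epsilon^2}.$$

The last term is $\tilde O(\epsilon^2)$. By (13) and (14), $(N_k^d-y^{2d})w_{kl}=\tilde O(\epsilon)$. Using (15), (16) and (5), the right side therefore equals

$$\gamma y^dx-\alpha y^{2d}\hat w_{kl}-x^2P_d+\mathrm{Err}=\tfrac12\tfrac d{dt}\hat w_{kl}+\mathrm{Err}.$$

Adding the same identity with $k$ and $l$ exchanged yields $\frac d{dt}(w_{kl}-\hat w_{kl})=\mathrm{Err}$.

Thus $\eta(t)\le C\int_0^t\eta+\tilde O(\epsilon)$, and Gronwall's inequality gives $\eta=\tilde O(\epsilon)$. In addition, (8) and (12)–(14) give

$$\max_{k,i}|\dot v_{k,i}|\le(\epsilon\Lambda^{2d-2}+C)\max_{k,i}|v_{k,i}|,$$

so $\max_{k,i}|v_{k,i}|\le C\Lambda$. For small $\epsilon$, both inequalities in (12) are therefore strict. By continuity they hold on all of $[0,t_*]$.

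The bound on $\eta$ and estimate (14) are the first two assertions. The formula for the loss follows from (15), (16) and the identity

$$L=\frac p2+\frac12\sum_k|u_k|^{2\nu}+\mathcal E\Big[\frac1{2H^2}\sum_{k\ne l}w_{kl}^\nu-\frac1{\epsilon H}\sum_k\langle v_k^d,v_k\rangle\Big],$$

in which we used $H^2p^\nu\sigma^{2\nu}\epsilon^{2\nu}=\mathcal E$. ∎

### E.2 Proof of Theorem 6.1, part 2

**The loss.** Now $\alpha/\epsilon=p^{\nu-1}\sigma^\nu\to\lambda$, so $\alpha=O(\epsilon)$. By continuous dependence on parameters in (5), $(x,y,z)\to(X,1,t)$ uniformly on $[0,t_*]$. Moreover, $y^{2\nu}=1-2\nu\alpha t+O(\alpha^2)$. By part 1,

$$\frac1{2\mathcal E}\sum_k|u_k|^{2\nu}=\frac\alpha{2\epsilon^2}\big(y^{2\nu}+\tilde O(\epsilon^2)\big)=\frac\alpha{2\epsilon^2}-\nu\frac{\alpha^2}{\epsilon^2}t+\tilde O(\epsilon).$$

Substituting this into the loss formula of part 1 and subtracting the value at $t=0$ proves the uniform convergence to $\Psi$.

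**The coefficients.** There is a fixed $t_0>0$ such that the solutions of (5) are holomorphic and uniformly bounded in the complex disc $|t|<t_0$, and converge there uniformly to $(X,1,t)$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors, and let $\|\cdot\|$ be the normalized Hermitian norm. In the loss formula, read $|u_k|^2$ as $p\sigma^2N_k$. The estimates of Appendix E.1 use only algebraic identities, bounds on absolute values and the boundedness of $x,y,z$. They therefore hold along every radius of the disc.

On the event (9)–(11), the solution of the polynomial system (8) is thus uniformly bounded on every smaller concentric disc where it is holomorphic. Local existence then extends it holomorphically to $|t|<t_0$. On this event, $(L(t)-L(0))/\mathcal E\to\Psi(t)$ uniformly in the disc. Cauchy's formula gives

$$W_s:=\mathcal E^{-1}\frac{d^sL}{dt^s}(0)\xrightarrow{\ \mathbb P\ }\Psi^{(s)}(0),\qquad s\ge1.$$

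It remains to pass to expectations. The variable $W_s$ is a Gaussian polynomial whose degree is bounded in terms of $s$ and $\nu$. Hypercontractivity with $r=4$ and the Paley–Zygmund inequality give

$$\mathbb P\big(|W_s|\ge\tfrac12\|W_s\|_{L^2}\big)\ge c_{s,\nu}>0.$$

Since $W_s$ converges in probability, its $L^2$ norms must be bounded. Hence $W_s$ is uniformly integrable, and $Y_s/(\mathcal ET^s)=\mathbb EW_s\to\Psi^{(s)}(0)$. ∎

### E.3 Proof of Proposition 6.2

Let $G$ be a diagram of $Y_s$, and let $a_{ki}$ be the number of edges between its nodes $k$ and $i$. As $p,H\to\infty$, the fraction of index assignments in which two nodes of the same kind receive equal indices tends to zero. Using the node counts and (1), we get

$$\mathbb E[G]=pH\sigma^\nu\rho_E^s\,(Hp^{\nu-1}\sigma^\nu)^{s_D}\Big(\prod_{k,i}\gamma_{a_{ki}}+o(1)\Big).$$

Associate with $G$ the monomial $\theta^{s_D}\prod_{k,i}m_{a_{ki}}$. Its value at $m_a=\gamma_a$ is the limit of $\mathbb E[G]/(pH\sigma^\nu\rho_E^s)$. Under this correspondence, $\frac12D-R$ becomes $\frac\theta2m_1^{2\nu}-m_\nu$.

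Consider a bundle of $a$ parallel edges. The sum of the R-moves on its edges replaces the factor $m_a$ by $a\,m_{a+\nu-2}$. A D-move removes one edge from the bundle, creates $2\nu-1$ simple edges and raises $s_D$ by one. The sum of the D-moves, taken with its minus sign, thus replaces $m_a$ by $-a\theta m_1^{2\nu-1}m_{a-1}$.

Each differentiation also carries a factor $\nu\rho_E/T=1$. So time differentiation acts on the associated monomials exactly as the stated system does. Iterating and evaluating at $m_a=\gamma_a$ proves the proposition. ∎
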